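# Hard Thresholding without Diagonal Dominance: Tight Computational Limits for Sparse Precision Matrix Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient Hard Thresholding Pursuit (GraHTP) estimates a precision matrix under two constraints: at most $k$ edges, and eigenvalues in an interval $[\alpha,\beta]$. Its error bound for this problem was obtained under a diagonal dominance assumption. We determine the cost of removing that assumption. Thresholding followed by refitting loses a factor $O(k^{1/4})$, and improving this order is NP-hard, even if the output may have any constant multiple of $k$ edges. The loss persists for Gaussian data. With $n$ samples in dimension $p=k$, exhaustive search attains Frobenius error $\sqrt{k/n}$ up to logarithms. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, the best error of a polynomial-time estimator with $O(k)$ edges and eigenvalues in $[\alpha,\beta]$ is
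$$\min\{k^{1/4},n^{1/6}\}\sqrt{k/n},$$
up to subpolynomial factors. Both lower bounds hold however close $\beta/\alpha$ is to one.

## 1 Introduction

High-dimensional models are often fitted under a sparsity constraint, which makes the fitting problem nonconvex. Greedy methods nevertheless succeed when the loss is well conditioned. Many models impose a second, convex constraint on the parameter. In a Gaussian graphical model, for instance, the precision matrix must be positive definite, and eigenvalue bounds are what make the likelihood well conditioned.

We study the resulting problem
$$\min_{\Omega\in\mathcal K_k}\ L(\Omega):=-\log\det\Omega+\langle\Sigma_n,\Omega\rangle. \tag{1.1}$$
Here $\Sigma_n$ is a sample covariance matrix, $0<\alpha<\beta$, and
$$\mathcal B=\{\Omega:\alpha I\preceq\Omega\preceq\beta I\},\qquad \mathcal K_k=\{\Omega\in\mathcal B:\Omega\text{ has at most }k\text{ edges}\}.$$
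An edge is an unordered pair $i\ne j$ with $\Omega_{ij}\neq0$.

Yuan, Li and Zhang (2013) extended the Hard Thresholding Pursuit of Foucart (2011) to convex losses. They proved that their method, GraHTP, reaches an error proportional to the restricted gradient norm at a sparse target $\bar\Omega$. For (1.1) that norm is of order $\sqrt{(p+k)\log p/n}$. They also observed that their guarantee does not carry over to the version of GraHTP that enforces the eigenvalue bounds. They sketched a proof for the case where $\bar\Omega-\alpha I$ and $\beta I-\bar\Omega$ are diagonally dominant, so that deleting edges of $\bar\Omega$ leaves it in $\mathcal B$.

Later analyses allow any condition number in exchange for a larger support (Jain et al., 2014; Axiotis and Sviridenko, 2022), but have no second constraint. De Vazelhes et al. (2025) allow convex constraints whose projections preserve supports, which excludes $\mathcal B$. Thresholding is known to destroy positive definiteness (Guillot and Rajaratnam, 2012). Remedies include adding an eigenvalue constraint to an $\ell_1$ program (Xue et al., 2012) and shrinking toward the identity (Choi et al., 2016). The first imposes no edge budget, and the Frobenius guarantee for the second needs an extra assumption on the eigenvalue errors.

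The closest lower bounds concern sparse least squares (Natarajan, 1995; Foster et al., 2015; Lin et al., 2026). In particular, Zhang, Wainwright and Jordan (2014) proved a gap between polynomial-time and unrestricted sparse estimators under $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. Those obstructions come from ill-conditioned designs. In (1.1), the Hessian has condition number at most $(\beta/\alpha)^2$ throughout $\mathcal B$.

### 1.1 Our Contribution

We show that the two constraints together cause a polynomial loss, and we find its exponents.

1. Without diagonal dominance, the GraHTP bound holds with its constants multiplied by $O(k^{1/4})$ (Theorem 1).
2. No polynomial-time algorithm has an error constant of smaller order unless $\mathrm P=\mathrm{NP}$ (Theorem 2). The same proofs show that the nearest positive semidefinite matrix with $k$ edges has optimal approximation ratio $\Theta(k^{1/4})$.
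3. For Gaussian samples, the loss is $\min\{k^{1/4},n^{1/6}\}$ up to subpolynomial factors (Theorems 3 and 4). Hard thresholding attains the first term, and randomized thresholding attains the second.

For example, take $n=p=k$. A feasible estimate with squared error $O(\log p)$ exists. It can be matched in polynomial time if either constraint is dropped. With both constraints, the best polynomial-time squared error is $p^{1/3\pm o(1)}$, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.

### 1.2 Notation

Matrices are real and symmetric, and $\alpha,\beta$ are rational.

- $\|X\|$, $\|X\|_{\rm op}$: the Frobenius and spectral norms.
- $|X|_1$, $|X|_\infty$: the entrywise $\ell_1$ and maximum norms.
- A *pattern* $F$: a symmetric set of positions that contains the diagonal.
- $X_F$: the matrix $X$ with entries outside $F$ set to zero.
- $F_k(Y)$: the pattern formed by the diagonal and the $k$ off-diagonal pairs of $Y$ of largest magnitude, with ties broken arbitrarily. It contains all pairs if there are fewer than $k$.
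- $\mathcal B_F$, $\Pi_F$: the matrices of $\mathcal B$ supported on $F$, and the Frobenius projection onto this convex set.

### 1.3 Paper Organization

Section 2 describes the algorithms. Section 3 gives the deterministic upper and lower bounds, and Section 4 treats Gaussian samples. Section 5 concludes. The proofs are in Appendix A.

## 2 Thresholding under Eigenvalue Constraints

The first procedure is the modified GraHTP of Yuan et al. (2013).

> **Algorithm 1: Modified GraHTP.** Start from $\Omega^{(0)}\in\mathcal K_k$. For $t=1,2,\dots$:
>
> **(S1)** Set $\tilde\Omega^{(t)}=\Omega^{(t-1)}-\eta\nabla L(\Omega^{(t-1)})$.
>
> **(S2)** Set $F^{(t)}=F_k(\tilde\Omega^{(t)})$.
>
> **(S3)** Let $\Omega^{(t)}$ minimize $L$ over $\mathcal B_{F^{(t)}}$.

The second replaces the gradient step by a convex relaxation and thresholds once. This lets us treat any fixed ratio $\beta/\alpha$. Its randomized rule is the entry sampling of Arora, Hazan and Kale (2006); see also Achlioptas and McSherry (2007).

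> **Algorithm 2: Relax, threshold and refit.** The parameters are $\lambda,\tau>0$.
>
> **(S1)** Let $\Omega_1$ minimize $L(\Omega)+\lambda|\Omega|_1$ over $\mathcal B$.
>
> **(S2)** *Hard rule:* set $F=F_k(\Omega_1)$. *Randomized rule:* put each off-diagonal pair in $F$ independently with probability $\pi_{ij}=\min\{1,|(\Omega_1)_{ij}|/\tau\}$. If more than $2k$ pairs are chosen, keep only the diagonal.
>
> **(S3)** Output $\Pi_F(\Omega_1)$.

We treat these convex programs as solved exactly. Each has $(\alpha+\beta)I/2$ in the relative interior of its feasible set, and feasible solutions of exponentially high accuracy can be computed in polynomial time.

## 3 Theoretical Analysis

Without diagonal dominance, deleting edges can move a matrix out of $\mathcal B$. The following quantity bounds the cost of moving it back without restoring those edges.

**Definition 1.** Let $\Lambda(X)$ be the largest eigenvalue of the $0/1$ adjacency matrix of the graph of $X$. Set $\Gamma(X)=1+\sqrt{\Lambda(X)}$.

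An adjacency matrix with $k$ edges has Frobenius norm $\sqrt{2k}$. Hence $\Gamma(X)\le1+(2k)^{1/4}$ on $\mathcal K_k$.

**Lemma 1.** *Let $X\in\mathcal B$ and let $F$ be a pattern.*

*(a) Suppose that $X+E$ is supported on $F$ and that $-D\preceq E\preceq D$ for a diagonal matrix $D$. Then*
$$\|\Pi_F(X)-X\|\le\|E\|+\Big(\sum_i\min\{D_{ii},\beta-\alpha\}^2\Big)^{1/2}.$$

*(b) We have $\|\Pi_F(X)-X\|\le\Gamma(X)\|X-X_F\|$.*

The proof is in Appendix A.1.

### 3.1 Sparse Recovery Performance

Let $\|X\|_{(2k)}$ denote the maximum of $\|X_F\|$ over patterns with at most $2k$ edges.

**Theorem 1.** *Let $\bar\Omega\in\mathcal K_k$ and $\Gamma=\Gamma(\bar\Omega)$.*

*(a) For any $Y$, the matrix $Z=\Pi_{F_k(Y)}(Y)\in\mathcal K_k$ satisfies*
$$\max\{\|Z-Y\|,\|Z-\bar\Omega\|\}\le(1+\sqrt2\,\Gamma)\|Y-\bar\Omega\|.$$

*(b) Set*
$$\eta=\frac{2\alpha^2\beta^2}{\alpha^2+\beta^2},\qquad\rho=\frac{\beta^2-\alpha^2}{\beta^2+\alpha^2},\qquad\mu=\frac{\sqrt2\,\Gamma\rho}{1-\rho}.$$
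*If $\mu<1$, then Algorithm 1 satisfies*
$$\|\Omega^{(t)}-\bar\Omega\|\le\mu^t\|\Omega^{(0)}-\bar\Omega\|+\frac{(1+\sqrt2\,\Gamma)\eta}{(1-\rho)(1-\mu)}\|\nabla L(\bar\Omega)\|_{(2k)}.$$

The proof is in Appendix A.2.

**Remark 1.** Under diagonal dominance, $\bar\Omega_F\in\mathcal B$ for every pattern, so the proof allows $\Gamma=1$. The condition $\mu<1$ then reads $\rho<1/(1+\sqrt2)$, which is the condition of Yuan et al. (2013).

### 3.2 A Matching Lower Bound

The factor $k^{1/4}$ cannot be removed by a better analysis or by a different algorithm.

**Theorem 2.** *For every integer $C\ge1$ there is $c>0$, depending only on $C$, such that the following hold for all $0<\alpha<\beta$.*

*(a) Given $Y$, $k$ and $\xi>0$, it is NP-hard to distinguish*
$$\operatorname{dist}(Y,\mathcal K_k)\le\xi\qquad\text{from}\qquad\operatorname{dist}(Y,\mathcal K_{Ck})\ge c\,k^{1/4}\xi.$$

*(b) Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm, given $k$ and $\Sigma_n\succ0$, always returns $\hat\Omega\in\mathcal K_{Ck}$ with*
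$$\|\hat\Omega-\bar\Omega\|\le\tfrac c4\,\alpha^2k^{1/4}\|\nabla L(\bar\Omega)\|\qquad\text{for all }\bar\Omega\in\mathcal K_k.$$

The proof is in Appendix A.5.

**Remark 2.** The bounds $\alpha,\beta$ enter the reduction only through a shift and a scaling, so we may take $\beta=\alpha(1+1/k)$. In that case $\mu\to0$ in Theorem 1(b), and the error constant of Algorithm 1 is $O(\alpha^2k^{1/4})$. Thus the modified GraHTP is optimal in this regime, up to a constant factor.

**Remark 3.** Theorems 1(a) and 2(a) also hold with the positive semidefinite cone in place of $\mathcal B$. For the upper bound, use the matrix $X+E+D$ in the proof of Lemma 1. For the lower bound, omit the shift and the scaling.

### 3.3 The Hard Instances

Both of our lower bounds start from a covering problem. The next lemma adapts the reduction of Lund and Yannakakis (1994) so that the set system depends only on the input size. The instance is carried entirely by a *target* set $b$.

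**Lemma 2.** *For every integer $A\ge1$ there are an integer $\Delta$ and set systems $(U_m,\mathcal S_m)$, constructible in time polynomial in $m$, with the following properties. The members of $\mathcal S_m$ have size at most $\Delta$ and include all singletons. Given $m$ and $b\subseteq U_m$ with $|b|=\Delta m$, it is NP-hard to distinguish:*

- *YES: $b$ is a disjoint union of $m$ members of $\mathcal S_m$.*
- *NO: $b$ cannot be covered by $Am$ or fewer members of $\mathcal S_m$.*

*This remains true for targets that contain at most $\Delta2^\Delta m$ members of $\mathcal S_m$.*

The proof is in Appendix A.3.

We now encode targets in a matrix. Let $\mathcal S,\mathcal T$ be families of subsets of a set $U$, all of size at most $\Delta$, where $\mathcal S$ contains the singletons. Put $N=|\mathcal S|+|\mathcal T|$. Let $b_1,\dots,b_h\subseteq U$ be targets, each with a known partition $\mathcal P_a$ into $m$ members of $\mathcal T$. Choose a divisor $g$ of $h$ and numbers $\delta,\theta>0$ such that
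$$g\delta^2\le1,\qquad\Delta^2gN\le hm, \tag{3.1}$$
and put $R=2mh/(g\delta^2\theta)$.

A vector $v=(x,y,z)$ has coordinates at three kinds of vertices:

- $x_a$ at a *hub* $a\in\{1,\dots,h\}$. The hubs form $g$ equal groups, and $\ell(a)$ is the group of $a$.
- $y_S$ at a *set vertex* $S\in\mathcal S$.
- $z_{\ell,T}$ at an *auxiliary vertex*, for each group $\ell$ and each $T\in\mathcal T$.

Let $r$ be the vector of residuals
$$r_S=y_S-\sum_{u\in S}y_{\{u\}},\qquad r_{\ell,T}=z_{\ell,T}-\delta\sum_{u\in T}y_{\{u\}}.$$
Define the matrix $W$ by
$$v^\top Wv=R\|r\|^2+\theta\|x\|^2-\frac2\delta\sum_ax_a\sum_{T\in\mathcal P_a}z_{\ell(a),T}. \tag{3.2}$$
It has no edge between a hub and a set vertex. If $b_a$ has a partition $\mathcal C_a$ into $m$ members of $\mathcal S$, define $E_a$ by
$$v^\top E_av=2x_a\sum_{S\in\mathcal C_a}y_S,\qquad\text{so that }\|E_a\|^2=2m.$$

On the subspace $r=0$, the matrix $E_a$ cancels the indefinite term of hub $a$ in (3.2). Exact covers therefore make $W$ positive semidefinite at small cost. The next lemma shows that any repair leaving elements uncovered is much more expensive. We say that hub $a$ *misses* $u$ in a matrix $X$ if $u\in b_a$ and $X_{aS}=0$ for every $S\in\mathcal S$ containing $u$.

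**Lemma 3.** *The matrix $W$ has at most $3hm$ vertices and at most $3hm$ edges.*

*(a) If every $\mathcal C_a$ exists, then $\bar W=W+\sum_aE_a$ has at most $3hm$ edges, and*
$$0\preceq\bar W\preceq(8\Delta NR+2\theta)I,\qquad\|\bar W-W\|^2=2hm.$$

*(b) Let $X\succeq0$, and suppose that $X-W$ has at most $K$ nonzero entries. Let $H$ be a nonempty set of hubs, each of which misses every element of $V\subseteq U$. Then for $0<\omega\le|V|/\theta$,*
$$\|X-W\|\ge\frac{\omega|H||V|}{\sqrt{\omega^4\min\{K,|H|^2\}+\Delta^4\big(K\omega^2\delta^2+K\delta^4+\min\{K,N^2\}\big)}}.$$

The proof is in Appendix A.4.

## 4 Application to Gaussian Graphical Models

Fix $\alpha<\beta$. We observe $n$ independent samples from $\mathcal N(0,\bar\Omega^{-1})$, where $\bar\Omega\in\mathcal K_k$, and $\Sigma_n$ is their empirical second moment matrix. Constants in this section may depend on $\alpha$ and $\beta$.

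### 4.1 Bounding the Estimation Error from Above

Bernstein's inequality for products of Gaussian variables and a union bound give a standard estimate (compare Ravikumar et al., 2011, Lemma 1). For an absolute constant $c_0$, and all $p\ge2$ and $n\ge\log p$,
$$\mathbb P\Big(|\Sigma_n-\bar\Omega^{-1}|_\infty>\frac{c_0}{\alpha}\sqrt{\frac{\log p}n}\Big)\le\frac1p. \tag{4.1}$$

**Theorem 3.** *Let $2\le p\le k$ and $n\ge\log p$. Put*
$$\psi=\sqrt{\frac{k\log p}{n}},\qquad\lambda=\frac{2c_0}{\alpha}\sqrt{\frac{\log p}{n}},\qquad\tau=27\beta^2\lambda.$$
*With probability at least $1-8/p$, the following hold for Algorithm 2, with error measured by Frobenius distance to $\bar\Omega$.*

*(a) The matrix $\Omega_1$, its truncation to $F_k(\Omega_1)$, and any nearest point to $\Omega_1$ in $\mathcal K_k$ all have error $O(\psi)$.*

*(b) The hard rule returns a matrix in $\mathcal K_k$ with error $O(k^{1/4}\psi)$.*

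*(c) The randomized rule returns a matrix in $\mathcal K_{2k}$ with error $O(n^{1/6}\psi\log p)$.*

The proof is in Appendix A.6. The three estimators in part (a) give up, respectively, the edge budget, the eigenvalue bounds and polynomial running time. Parts (b) and (c) keep all three, with the edge budget doubled in (c).

### 4.2 Bounding the Estimation Error from Below

As in Zhang et al. (2014), a polynomial-time estimator reads its samples rounded to polynomially many binary digits. It may use randomness, and it knows $k,\alpha,\beta$.

**Theorem 4.** *Assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. Fix $0<\alpha<\beta$, an integer $C\ge1$ and $\nu,\varepsilon>0$. Let $p=k$ and $n=\lceil k^\nu\rceil$. Consider any polynomial-time estimator $\hat\Omega$ that has at most $Ck$ edges and satisfies $\hat\Omega\succeq\alpha I$. For infinitely many $k$ there is $\bar\Omega\in\mathcal K_k$ with*
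$$\mathbb P\Big(\|\hat\Omega-\bar\Omega\|>k^{-\varepsilon}\min\{k^{1/4},n^{1/6}\}\sqrt{k/n}\Big)>\frac13.$$

The proof is in Appendix A.7.

Theorem 4 does not follow from Theorem 2, because a reduction that does not know $\bar\Omega$ must still produce samples from it. We handle this by giving each hub its own small covering instance. The edges encoding any one solution are too weak to detect from $n$ samples. An accurate feasible estimate must nevertheless cover the targets of half the hubs.

**Remark 4.** Theorems 3 and 4 match for every polynomial relation between $n$ and $k$, including $n\ll p$. The hard rule attains the optimal exponent for $n\ge k^{3/2}$, and the randomized rule attains it for $n\le k^{3/2}$.

**Remark 5.** The lower bound persists if we require only $\hat\Omega\succeq(\alpha-\vartheta)I$, where $\vartheta=k^{-\varepsilon}\min\{k^{1/4},n^{1/6}\}/\sqrt n$. Indeed, adding $\vartheta I$ changes the error by at most $\vartheta\sqrt k$, and Theorem 4 applies with $\varepsilon/2$. Some proximity to the boundary is essential. If the spectrum of $\bar\Omega$ stays a fixed distance from $\alpha$ and $\beta$, and $\psi\to0$, then the truncation in Theorem 3(a) is eventually feasible.

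## 5 Conclusion

The diagonal dominance assumption in the analysis of the modified GraHTP excludes a computational obstruction. Without it, the best polynomial-time error constant has order $k^{1/4}$, and the loss for Gaussian samples is $\min\{k^{1/4},n^{1/6}\}$ up to subpolynomial factors. The lower bounds use only worst-case complexity assumptions and hold for arbitrarily well conditioned models. We have not determined the exact logarithmic factors, nor whether Algorithm 1 itself needs a condition as strong as $\mu<1$.

## Appendix A: Technical Proofs

### A.1 Proof of Lemma 1

**Part (a).** Put $\gamma=(\alpha+\beta)/2$ and $w=(\beta-\alpha)/2$. The hypothesis implies $D\succeq0$. Define
$$P=(I+D/w)^{-1/2},\qquad Z=\gamma I+P(X+E-\gamma I)P.$$
The matrix $X+E-\gamma I$ lies between $-(wI+D)$ and $wI+D$, and $P(wI+D)P=wI$. Hence $Z\in\mathcal B$. Since $P$ is diagonal, $Z\in\mathcal B_F$.

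With $M=X-\gamma I$ we have
$$Z-X=PEP+(P-I)MP+M(P-I).$$
Since $\|P\|_{\rm op}\le1$ and $\|M\|_{\rm op}\le w$, this gives $\|Z-X\|\le\|E\|+2w\|I-P\|$. The inequality $1-(1+u)^{-1/2}\le\min\{u/2,1\}$ for $u\ge0$ shows that $2w(1-P_{ii})\le\min\{D_{ii},\beta-\alpha\}$. This proves (a).

**Part (b).** We use the weights of the Schur test. Choose a positive Perron vector on each connected component of the graph of $X$. Together these give $\phi>0$ with $\sum_{j\sim i}\phi_j\le\Lambda(X)\phi_i$ for all $i$. Put
$$E=X_F-X,\qquad D_{ii}=\sum_{j\sim i}|E_{ij}|\sqrt{\phi_j/\phi_i}.$$
For any vector $v$,
$$2|v_iv_j|\le\sqrt{\phi_j/\phi_i}\,v_i^2+\sqrt{\phi_i/\phi_j}\,v_j^2.$$
Multiplying by $|E_{ij}|$ and summing over edges gives $|v^\top Ev|\le v^\top Dv$. By Cauchy–Schwarz, $D_{ii}^2\le\Lambda(X)\sum_jE_{ij}^2$. Thus $\|D\|\le\sqrt{\Lambda(X)}\|E\|$, and (a) applies. ∎

### A.2 Proof of Theorem 1

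We begin with the usual thresholding estimate (Foucart, 2011). Let $F=F_k(Y)$, and let $\bar F$ be the pattern of $\bar\Omega$. The choice of $F$ gives $\|Y_{\bar F\setminus F}\|\le\|Y_{F\setminus\bar F}\|$. Since $\bar\Omega$ vanishes on $F\setminus\bar F$,
$$\|\bar\Omega-\bar\Omega_F\|\le\|(Y-\bar\Omega)_{\bar F\setminus F}\|+\|(Y-\bar\Omega)_{F\setminus\bar F}\|\le\sqrt2\,\|(Y-\bar\Omega)_{F\cup\bar F}\|. \tag{A.1}$$
Lemma 1(b) then yields
$$\|\Pi_F(\bar\Omega)-\bar\Omega\|\le\sqrt2\,\Gamma\|(Y-\bar\Omega)_{F\cup\bar F}\|. \tag{A.2}$$

**Part (a).** By the definition of a projection, $\|Z-Y\|\le\|\Pi_F(\bar\Omega)-Y\|$. By nonexpansiveness, $\|Z-\Pi_F(\bar\Omega)\|\le\|Y-\bar\Omega\|$. Both claims follow from (A.2) and the triangle inequality.

**Part (b).** Write $\Phi(\Omega)=\Omega-\eta\nabla L(\Omega)$. On the convex set $\mathcal B$, the Hessian $\Omega^{-1}\otimes\Omega^{-1}$ has spectrum in $[\beta^{-2},\alpha^{-2}]$. Hence $\Phi$ is $\rho$-Lipschitz there.

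Put $e_t=\|\Omega^{(t)}-\bar\Omega\|$, $\zeta=\eta\|\nabla L(\bar\Omega)\|_{(2k)}$ and $F=F^{(t)}$. Optimality in (S3) means that $\Omega^{(t)}=\Pi_F(\Phi(\Omega^{(t)}))$. The map $\Pi_F$ is nonexpansive and depends only on entries in $F$, so
$$\|\Omega^{(t)}-\Pi_F(\bar\Omega)\|\le\|(\Phi(\Omega^{(t)})-\bar\Omega)_F\|\le\rho e_t+\zeta.$$
Adding (A.2) with $Y=\Phi(\Omega^{(t-1)})$ gives
$$e_t\le\rho e_t+\zeta+\sqrt2\,\Gamma(\rho e_{t-1}+\zeta).$$
Rearranging and iterating proves the claim. ∎

### A.3 Proof of Lemma 2

A *label cover* instance is a $d$-regular bipartite graph on $m$ vertices, with a map $f_e:[\sigma]\to[\sigma]$ on each edge $e=(i,j)$. Here $i$ is on the left and $j$ is on the right. A labeling $l$ satisfies $e$ if $f_e(l_i)=l_j$.

We use the following standard consequence of the PCP theorem (Arora et al., 1998) and parallel repetition (Raz, 1998). For every $\gamma>0$ there are constants $d,\sigma$ for which it is NP-hard to distinguish fully satisfiable instances from those where every labeling satisfies at most a $\gamma$ fraction of the edges. This regular form comes from repeating the 3SAT-5 game of Feige (1998) and duplicating vertices to equalize the two degrees. Take $\gamma=1/(2A^2)$.

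Let $U_m$ consist of all tuples $(i,j,f,w)$, where $i$ is a left vertex, $j$ is a right vertex, $f:[\sigma]\to[\sigma]$ and $w\in\{0,1\}^\sigma$. For a left vertex $i$, a right vertex $j$ and a label $l$, put
$$M_{i,l}=\{(i,j',f,w)\in U_m:w_{f(l)}=1\},\qquad M_{j,l}=\{(i',j,f,w)\in U_m:w_l=0\}.$$
Let $\Delta=d2^{\sigma-1}$. Let $\mathcal S_m$ consist of the nonempty sets of size at most $\Delta$ that lie in some $M_{v,l}$. This family has polynomial size. It contains all singletons, since $(i,j,f,w)$ lies in $M_{i,1}$ or in $M_{j,f(1)}$.

Map an instance to the target
$$b=\{(i,j,f_e,w):e=(i,j)\text{ is an edge},\ w\in\{0,1\}^\sigma\}.$$
Then $|b|=\Delta m$ and $|b\cap M_{v,l}|=\Delta$ for all $v,l$. So $b$ contains at most $\sigma2^\Delta m\le\Delta2^\Delta m$ members of $\mathcal S_m$. If a labeling satisfies every edge, the $m$ sets $b\cap M_{v,l_v}$ partition $b$.

Conversely, suppose that at most $Am$ members cover $b$. Enlarge each to a set $M_{v,l}$, and let $Q_v$ be the set of labels obtained at $v$. Then $\sum_v|Q_v|\le Am$.

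For an edge $e=(i,j)$, let $w$ be the indicator of $Q_j$. No set chosen at $j$ contains $(i,j,f_e,w)$, so a set chosen at $i$ does. Hence $f_e(l)\in Q_j$ for some $l\in Q_i$.

Choose each $l_v$ uniformly from $Q_v$, independently. Edge $e$ is satisfied with probability at least $4/(|Q_i|+|Q_j|)^2$. By regularity, the average of $|Q_i|+|Q_j|$ over edges is at most $2A$. By Jensen's inequality, the expected satisfied fraction is at least $1/A^2>\gamma$. Thus NO instances give NO targets. ∎

### A.4 Proof of Lemma 3

There are at most $h+gN\le3hm$ vertices. There are at most $gN$ residuals, and the square of each creates at most $\binom{\Delta+1}2\le\Delta^2$ edges. By (3.1), they create at most $hm$ edges in total. The last term of (3.2) creates $hm$ edges, and so does $\sum_aE_a$. This proves the size bounds.

**Part (a).** The $E_a$ have disjoint supports, so $\|\bar W-W\|^2=2hm$. Since $\mathcal C_a$ and $\mathcal P_a$ partition the same set,
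$$v^\top\bar Wv=R\|r\|^2+\theta\|x\|^2+2\langle x,w\rangle,\qquad w_a=\sum_{S\in\mathcal C_a}r_S-\frac1\delta\sum_{T\in\mathcal P_a}r_{\ell(a),T}.$$
By Cauchy–Schwarz and $g\delta^2\le1$,
$$\|w\|^2\le2mh\sum_Sr_S^2+\frac{2mh}{g\delta^2}\sum_{\ell,T}r_{\ell,T}^2\le R\theta\|r\|^2.$$
Therefore $2|\langle x,w\rangle|\le\theta\|x\|^2+R\|r\|^2$, which gives
$$0\le v^\top\bar Wv\le2R\|r\|^2+2\theta\|x\|^2.$$
Finally, $r_S^2\le2y_S^2+2\Delta\|y\|^2$ and $r_{\ell,T}^2\le2z_{\ell,T}^2+2\delta^2\Delta\|y\|^2$. Summing gives $\|r\|^2\le4\Delta N\|v\|^2$, which proves (a).

**Part (b).** Consider the vector $v$ with
$$x_a=\omega\mathbf 1\{a\in H\},\qquad y_S=|S\cap V|,\qquad z_{\ell,T}=\delta|T\cap V|.$$
All its residuals vanish. Since $V\subseteq b_a$ for every $a\in H$,
$$v^\top Wv=\theta\omega^2|H|-2\omega|H||V|\le-\omega|H||V|.$$
Using $X\succeq0$ and then Cauchy–Schwarz, we obtain
$$\omega|H||V|\le v^\top(X-W)v\le\|X-W\|\Big(\sum_{(i,j)\in\operatorname{supp}(X-W)}v_i^2v_j^2\Big)^{1/2}.$$
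We split the last sum by the kinds of the two vertices.

- Hub–set positions contribute nothing. If $x_ay_S\neq0$, then $a\in H$ and $S$ meets $V$, so $X_{aS}=W_{aS}=0$.
- Hub–hub positions contribute at most $\omega^4\min\{K,|H|^2\}$.
- Hub–auxiliary positions contribute at most $K\omega^2\delta^2\Delta^2$.
- Auxiliary–auxiliary positions contribute at most $K\delta^4\Delta^4$.
- Set–set and set–auxiliary positions together contribute at most $K\Delta^4$. They also contribute at most $(|\mathcal S|^2+2g\delta^2|\mathcal S||\mathcal T|)\Delta^4\le N^2\Delta^4$.

Adding these bounds proves (b). ∎

### A.5 Proof of Theorem 2

**Part (a).** Apply Lemma 2 with $A=3C+1$, and let $b$ be a target containing at most $\Delta2^\Delta m$ members of $\mathcal S_m$. Take $U=b$, and let $\mathcal S$ consist of those members. Let $\mathcal T$ be any partition of $b$ into $m$ sets of size $\Delta$. Then $N\le(\Delta2^\Delta+1)m$.

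Build $W$ with $b_a=b$ and $\mathcal P_a=\mathcal T$ for all $a$, and with
$$h=\Delta^2(\Delta2^\Delta+1),\qquad g=1,\qquad\delta=1/m,\qquad\theta=1.$$
These choices satisfy (3.1). Put $k=3hm$, and compute an integer $M\ge\|W\|+\sqrt k$ of polynomial size. Set
$$s=\frac{\min\{\alpha,\beta-\alpha\}}{2M},\qquad Y=\alpha I+sW,\qquad\xi=s\lceil\sqrt k\rceil.$$
Note that $Y\succeq\alpha I/2$.

In the YES case, Lemma 3(a) gives $\bar W\succeq0$ and $\|\bar W-W\|\le\sqrt k$, so $\|\bar W\|\le M$. Hence $\bar\Omega=\alpha I+s\bar W$ lies in $\mathcal K_k$, and $\|\bar\Omega-Y\|\le\xi$.

In the NO case, take any $\Omega\in\mathcal K_{Ck}$ and put $X=(\Omega-\alpha I)/s\succeq0$. Some hub is adjacent to at most $Ck/h=3Cm$ set vertices. This hub misses at least $m$ elements, since otherwise adding singletons would cover $b$ with at most $Am$ sets.

Apply Lemma 3(b) to this single hub, with $|V|=m$, $\omega=m^{1/4}$ and $K=(2C+3)k$. The numerator is $m^{5/4}$, and the denominator is at most $(m+3\Delta^4K)^{1/2}=O(\sqrt m)$. Since $h$ and $\Delta$ depend only on $C$, we obtain
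$$\|\Omega-Y\|=s\|X-W\|\ge c\,k^{1/4}\xi$$
for some $c=c(C)>0$.

**Part (b).** Run the supposed algorithm on $\Sigma_n=Y^{-1}$. In the YES case,
$$\|\nabla L(\bar\Omega)\|=\|Y^{-1}(\bar\Omega-Y)\bar\Omega^{-1}\|\le2\xi/\alpha^2.$$
The output then satisfies $\|\hat\Omega-Y\|\le(1+\tfrac c2k^{1/4})\xi$, which is less than $ck^{1/4}\xi$ for large $k$. In the NO case, no matrix of $\mathcal K_{Ck}$ is this close to $Y$. Computing $\|\hat\Omega-Y\|$ therefore decides the covering problem. ∎

### A.6 Proof of Theorem 3

By (4.1), we have $|\nabla L(\bar\Omega)|_\infty\le\lambda/2$ with probability at least $1-1/p$. Fix samples for which this holds.

**Part (a).** We use the standard $\ell_1$ argument (compare Rothman et al., 2008). Put $\Theta=\Omega_1-\bar\Omega$, and let $\bar F$ be the pattern of $\bar\Omega$. It has at most $p+2k\le3k$ positions. Optimality of $\Omega_1$ and $\beta^{-2}$-strong convexity of $L$ on $\mathcal B$ give
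$$\frac{\|\Theta\|^2}{2\beta^2}\le\frac\lambda2|\Theta|_1+\lambda\big(|\Theta_{\bar F}|_1-|\Theta_{\bar F^c}|_1\big)=\frac{3\lambda}2|\Theta_{\bar F}|_1-\frac\lambda2|\Theta_{\bar F^c}|_1.$$
Since $|\Theta_{\bar F}|_1\le\sqrt{3k}\,\|\Theta\|$, it follows that
$$\|\Theta\|\le3\beta^2\lambda\sqrt{3k}=O(\psi),\qquad|\Theta_{\bar F^c}|_1\le27\beta^2\lambda k=\tau k. \tag{A.3}$$
By (A.1), the truncation has error at most $\sqrt3\|\Theta\|$. A nearest point in $\mathcal K_k$ has error at most $2\|\Theta\|$.

**Part (b).** Apply Theorem 1(a) with $Y=\Omega_1$.

**Part (c).** The edges of $\bar\Omega$ contribute at most $k$ to $\sum_{i<j}\pi_{ij}$. By (A.3), the other pairs contribute at most $k/2$. The number of sampled pairs thus has mean and variance at most $3k/2$. By Chebyshev's inequality, it exceeds $2k$ with probability at most $6/k\le6/p$.

Define $E$ so that $\Omega_1+E$ has the diagonal of $\Omega_1$, has entry $(\Omega_1)_{ij}/\pi_{ij}$ at each sampled pair, and vanishes elsewhere. The entries $E_{ij}$ with $i<j$ are independent and centered. They satisfy $|E_{ij}|\le\tau$ and $\mathbb EE_{ij}^2\le\tau^2\pi_{ij}$. At an unsampled pair, $E_{ij}^2\le\tau^2\pi_{ij}$. So when at most $2k$ pairs are sampled,
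$$\|E\|^2\le2\tau^2(2k+3k/2)=O(\psi^2).$$

We next dominate $E$ by a diagonal matrix. Put
$$d_i=\sum_{j\ne i}\pi_{ij},\qquad w_i=\tau\big(n^{1/6}+n^{-1/6}d_i\big).$$
Then $\sum_id_i\le3k$ and $w_iw_j\ge\tau^2\max\{1,d_i\}$. The matrix $\tilde E$ with entries $E_{ij}/\sqrt{w_iw_j}$ is a sum of independent centered matrices, one for each pair. Each summand has spectral norm at most one. The sum of their second moments is diagonal, with entries at most one.

Under these two bounds, the matrix Bernstein inequality (Tropp, 2012, Theorem 1.4) gives
$$\mathbb P(\|\tilde E\|_{\rm op}\ge u)\le2p\exp\Big(-\frac{u^2}{2+2u/3}\Big).$$
For $u=6\log p$ this is at most $1/p$. Outside this event, $-D\preceq E\preceq D$ with $D_{ii}=6w_i\log p$.

For nonnegative $a,a',b$ we have $\min\{a+a',b\}^2\le2a^2+2ba'$. Hence
$$\sum_i\min\{D_{ii},\beta-\alpha\}^2\le72p\tau^2n^{1/3}\log^2p+36(\beta-\alpha)k\tau n^{-1/6}\log p=O(kn^{-2/3}\log^3p).$$
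Lemma 1(a) now gives $\|\Pi_F(\Omega_1)-\Omega_1\|=O(n^{1/6}\psi\log p)$. Together with (A.3), this proves (c). The three failure probabilities sum to at most $8/p$. ∎

### A.7 Proof of Theorem 4

Write $G=\min\{k^{1/4},n^{1/6}\}$, and call an output *accurate* if its error is at most $k^{-\varepsilon}G\sqrt{k/n}$. Suppose that for all large $k$ and all $\bar\Omega\in\mathcal K_k$, the estimator is accurate with probability at least $2/3$. We construct polynomial-size circuits for the problem of Lemma 2 with $A=48C$. Throughout, $m$ is sufficiently large, and constants do not depend on $m$.

**Step 1: the model.** Take $U=U_m$ and $\mathcal S=\mathcal S_m$, and let $\mathcal T$ consist of all $\Delta$-element subsets of $U$. Then $N$ is polynomial in $m$, and $N\ge|U|\ge m$. For any target, form $\mathcal P_a$ by cutting it into consecutive groups of $\Delta$ elements in a fixed order.

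Set $k=N^J$, where the constant integer $J$ is so large that
$$G\ge N^4,\qquad k^\varepsilon\ge N^5.$$
Put $q=\lfloor G/N\rfloor$, and choose
$$h=q^4,\qquad g=q^2,\qquad\delta=1/q,\qquad\theta=q.$$
Then (3.1) holds and $R=2mq^3$. The number $k_0=3hm$ is at most $k$. Let $B=\lfloor k/k_0\rfloor$, so that $Bk_0\le k\le2Bk_0$. Choose a rational $s$ of polynomial bit length with
$$\frac{\alpha}{20\sqrt{nm}}\le s\le\frac{\alpha}{10\sqrt{nm}}.$$

Fix an exact cover for each YES target. Given any $Bh$ YES targets, build $B$ pairs of matrices $W_j,\bar W_j$, each pair with $h$ hubs. Set
$$\bar\Omega=\alpha I+s\operatorname{diag}(\bar W_1,\dots,\bar W_B,0),$$
where the zero block pads the dimension to $k$. By Lemma 3(a) and $q^3\le\sqrt n/N^3$,
$$s\|\bar W_j\|_{\rm op}\le18s\Delta N^2q^3=O(1/N).$$
This is at most $\beta-\alpha$ for large $m$, so $\bar\Omega\in\mathcal K_k$.

**Step 2: an accurate output solves half the hubs.** Call a hub *solved* if, in $\hat\Omega$, it is adjacent to at most $Am$ set vertices of its block and these sets cover its target. Let $X_j\succeq0$ be the $j$th diagonal block of $(\hat\Omega-\alpha I)/s$. For an accurate output,
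$$\Big(\sum_j\|X_j-W_j\|^2\Big)^{1/2}\le\sqrt{2Bhm}+\frac{k^{-\varepsilon}G\sqrt{k/n}}s=O\Big(\frac{G\sqrt k}{N^4}\Big). \tag{A.4}$$

At most $Ck/(Am)\le Bh/8$ hubs have more than $Am$ set neighbors. At most $B/8$ blocks have more than $16Ck_0$ edges. Call any other block *bad* if at least $h/8$ of its hubs miss some element.

In a bad block, one element $u$ is missed by at least $h/(8N)$ hubs. Apply Lemma 3(b) to those hubs, with
$$V=\{u\},\qquad\omega=1/q,\qquad K=(32C+3)k_0=O(mq^4).$$
The numerator is at least $q^3/(8N)$, and the denominator is $O(\sqrt{m+N^2})=O(N)$. Thus $\|X_j-W_j\|\ge c_1q^3/N^2$ for a constant $c_1>0$.

If at least $B/8$ blocks were bad, the left side of (A.4) would be at least
$$\sqrt{\frac{k}{48mq^4}}\cdot\frac{c_1q^3}{N^2}\ge\frac{c_2G\sqrt k}{N^{7/2}}$$
for a constant $c_2>0$. This contradicts (A.4), so fewer than $B/8$ blocks are bad.

An unsolved hub has too many set neighbors, or lies in a block with too many edges, or lies in a bad block, or misses an element in one of the remaining blocks. Each case accounts for at most $Bh/8$ hubs. Hence at least half the hubs are solved.

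**Step 3: one solution can be withheld.** Let $\mathcal R$ be any nonempty set of YES targets for this $m$. Draw all $Bh$ targets independently and uniformly from $\mathcal R$. By Step 2, some fixed hub $a$ is solved with probability at least $1/3$.

Remove the solution edges of that hub by setting $\Omega'=\bar\Omega-sE_a$. Let $\lambda_i$ be the eigenvalues of $-s\bar\Omega^{-1/2}E_a\bar\Omega^{-1/2}$. They satisfy
$$\sum_i\lambda_i^2\le\frac{2ms^2}{\alpha^2}\le\frac1{50n}.$$
In particular, $\Omega'\succ0$. Since $u-\log(1+u)\le u^2$ for $|u|\le1/2$, the Kullback–Leibler divergence between the two laws of the $n$ samples is
$$\frac n2\sum_i\big(\lambda_i-\log(1+\lambda_i)\big)\le\frac1{100}.$$
By Pinsker's inequality, their total variation distance is less than $1/12$. So on samples from $\mathcal N(0,\Omega'^{-1})$, the estimator still solves hub $a$ with probability at least $1/4$.

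Computing $\Omega'$ requires the exact covers of the other targets, but not that of $b_a$. The rounded samples can then be generated in polynomial time to total variation accuracy $1/20$. To do so, approximate $\Omega'^{-1/2}$ and standard normal variables to polynomially many digits. The spectrum of $\Omega'$ lies in $[\alpha/2,2\beta]$, so each coordinate has bounded density, and a fine enough approximation changes the rounded data with probability at most $1/20$. The resulting procedure solves hub $a$ with probability at least $1/5$.

**Step 4: the circuits.** We finish with the advice argument used by Zhang et al. (2014, Lemma 3). By averaging, we can fix the other targets, their exact covers and all random bits so that the procedure succeeds for at least one fifth of the targets $b_a\in\mathcal R$.

Build these fixed data into a circuit that takes $b_a$ as input. It accepts only after checking that the procedure has found at most $Am$ sets covering $b_a$. The circuit accepts at least one fifth of $\mathcal R$ and rejects every NO target. Its size is bounded by a polynomial in $m$ that does not depend on $\mathcal R$.

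Start with $\mathcal R$ equal to the set of all YES targets, remove those accepted, and repeat. There are at most $2^{|U_m|}$ targets, so none remain after $O(|U_m|)$ rounds. The disjunction of the resulting circuits has polynomial size and decides the problem of Lemma 2. Hence $\mathrm{NP}\subseteq\mathrm{P/poly}$, contrary to assumption. ∎
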